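# A UNIVERSAL ACTIVATION FUNCTION FOR LOCALLY STABLE BLIND SOURCE SEPARATION

Claude

*Autonomous unpublished manuscript*

## Abstract

The activation function of the natural gradient algorithm is usually matched to the unknown sources, and no fixed choice is believed to serve them all. This paper constructs one analytic activation function for which the averaged learning equation has a locally stable separating equilibrium for all independent zero-mean sources of finite variance, of which at most one is Gaussian. The matching is done by the output gains, which separation leaves undetermined. We also find the exact price in efficiency. For identically distributed sources with non-positive excess kurtosis and standardized Fisher information $1<J<\infty$, the largest efficiency that a fixed activation function can guarantee at its best stable equilibria is $J/(J+1)$, and our function attains this value. With a second fixed function on the diagonal of the rule, stable equilibria approach the Cramér–Rao bound for all identifiable sources of finite variance and finite Fisher information. The gains needed cannot be bounded independently of the sources, and global convergence is not claimed.

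**Key words:** Blind source separation, Universal activation function, Stability of learning, Efficiency of learning, Natural gradient.

# 1 Introduction

In blind source separation, independent signals of unknown distribution are to be recovered from their linear mixtures. The natural gradient algorithm (Amari et al., 1996; see also Cardoso and Laheld, 1996) does this with a scalar activation function $\varphi$. Amari, Chen and Cichocki (1997) found the exact conditions under which a separating solution is stable. The conditions involve the source distributions, so they proposed to reach universality by estimating source statistics during learning.

Later methods follow the same principle. They switch between two functions (Lee et al., 1999), or estimate the score functions (Pham and Garat, 1997; Chen and Bickel, 2006; Watts and Manton, 2026). Forré (2026) gives a recent account. The closest earlier work is that of Mathis and Douglas (2002). They argued that no single function given by a power series is universal, and showed that a threshold function with one adjustable parameter can serve symmetric sources.

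The present paper starts from the observation that the algorithm already has one adjustable parameter per output, namely its gain. When $\varphi$ is not monotone, the equation for the gain can have infinitely many roots. At different roots the source is exposed to different parts of $\varphi$. For independent zero-mean sources of finite variance, at most one of them Gaussian, we prove the following.

1. One fixed function has a locally stable separating equilibrium for all such sources (Theorem 1).
2. At high gain no other function is more efficient, for any source with finite Fisher information and positive density at the origin, outside the Gaussian and Student families (Theorem 2). For identically distributed sources of non-positive excess kurtosis, the minimax efficiency is exactly $J/(J+1)$ (Theorem 3).
3. When the Fisher informations are finite, a fixed rule with two functions approaches the Cramér–Rao bound. A criterion computed from the weights and outputs singles out asymptotically separating equilibria (Theorem 4).

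Storing many functions in distant parts of one function is an idea of Birkhoff (1929), which Maiorov and Pinkus (1999) used for neural approximation. Here the stored function must also make its own gain a stable equilibrium. This requirement produces an exceptional family of sources and a limit on efficiency.

All stability statements concern the averaged learning equation and are local. Other equilibria, including non-separating ones, are not excluded.

Bold letters denote vectors and matrices, and $\mathbf e_i$ is the $i$th coordinate vector. A prime denotes the derivative of a scalar function, $\gamma$ is the standard Gaussian density, and $x_+=\max(x,0)$. The lower density of a set $T\subset(0,\infty)$ is $\liminf_{L\to\infty}|T\cap[0,L]|/L$.

# 2 Problem Formulation

Let $s_1,\dots,s_m$, $m\ge2$, be independent, with mean zero and, without loss of generality, variance one. We observe $\mathbf x=\mathbf A\mathbf s$ with $\mathbf A$ nonsingular, and put $\mathbf y=\mathbf W\mathbf x$. Consider the averaged learning equation

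$$\dot{\mathbf W}=-E[\mathbf F(\mathbf y)]\mathbf W,\qquad F_{ij}=\varphi(y_i)y_j\quad(i\ne j),\qquad F_{ii}=\psi(y_i)y_i-1. \tag{2.1}$$

An *activation function* is a $C^1$ function whose derivative grows at most polynomially. Until Section 7 we take $\psi=\varphi$, which gives the natural gradient equation

$$\dot{\mathbf W}=E[\mathbf I-\varphi(\mathbf y)\mathbf y^T]\mathbf W. \tag{2.2}$$

After the outputs are renumbered, a separating solution has $y_i=c_is_i$. It is an equilibrium exactly when the *gains* $c_i$ satisfy

$$E[c_is_i\,\psi(c_is_i)]=1. \tag{2.3}$$

Put $a_i=E[y_i\varphi(y_i)]$. We only need the case $a_i>0$, and $a_i=1$ for (2.2). Define $f_i(s)=c_i\varphi(c_is)/a_i$, so that $E[s_if_i(s_i)]=1$, and

$$\kappa_i=E[f_i'(s_i)],\qquad \rho_i=E[f_i(s_i)^2],\qquad \mu_i=E[y_i^2\psi'(y_i)]. \tag{2.4}$$

We consider only equilibria at which these expectations converge absolutely. This is automatic when $\varphi'$ and $\psi'$ are bounded, and the right side of (2.1) is then $C^1$.

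Write $\mathbf W\mathbf A=(\mathbf I+\mathbf X)\operatorname{diag}(c_i)$. By independence and the zero means, the linearization of (2.1) is

$$\dot X_{ii}=-(1+\mu_i)X_{ii},\qquad \dot X_{ij}=-a_i\{\kappa_i(c_j/c_i)^2X_{ij}+X_{ji}\}.$$

The trace and determinant of each two-by-two block show that all eigenvalues have negative real parts if and only if

$$\mu_i>-1,\qquad \kappa_i>0,\qquad \kappa_i\kappa_j>1\qquad(i\neq j). \tag{2.5}$$

For (2.2) these are the conditions of Amari, Chen and Cichocki (1997). We call an equilibrium *stable* when they hold.

Efficiency is measured through the estimating equation $\sum_t\mathbf F(\mathbf y(t))=\mathbf 0$ for independent observations (Amari and Cardoso, 1997). Write its solution as $y_i=c_i(s_i+\sum_j\Delta_{ij}s_j)$. To first order, $\kappa_i\Delta_{ij}+\Delta_{ji}$ equals minus the sample mean of $f_i(s_i)s_j$. The resulting variance of the crosstalk $\Delta_{ij}$, multiplied by the sample size, is

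$$V_{ij}=\frac{\kappa_j^2\rho_i-2\kappa_j+\rho_j}{(\kappa_i\kappa_j-1)^2}
=\frac{\kappa_j^2(\rho_i-1)+(\kappa_j-1)^2+(\rho_j-1)}{(\kappa_i\kappa_j-1)^2}. \tag{2.6}$$

We take this usual sandwich variance as our measure of error.

If a source has an absolutely continuous density $p$, its score is $u=-p'/p$ and its Fisher information is $J=E[u^2]$. Otherwise $J=\infty$. We have $J\ge1$, with equality only for the Gaussian. The Cramér–Rao bound for the crosstalk is (see Tichavský et al., 2006)

$$V_{ij}^{\rm CR}=\frac{J_j}{J_iJ_j-1}, \tag{2.7}$$

which is the value of (2.6) when each $f_i$ is the score of $s_i$.

# 3 Construction of the activation function

We need a real analytic function $\boldsymbol\xi=(\xi_1,\xi_2):\mathbb R\to\mathbb R^2$ with two properties.

**(U)** For all $R,\eta>0$ and all continuous $\mathbf z_+,\mathbf z_-:[-R,R]\to\mathbb R^2$, the set of $\tau>0$ such that
$$|\boldsymbol\xi(\pm(\tau+v))-\mathbf z_\pm(v)|<\eta\qquad\text{for }|v|\le R\text{ and both signs}$$
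has positive lower density.

**(M)** $\sup_{L\ge1}L^{-1}\int_{-L}^{L}|\boldsymbol\xi(v)|^2dv<\infty$.

**Lemma 1.** Let $\zeta$ be the Riemann zeta function, $\sigma_1=3/4$ and $\sigma_2=7/8$. Then (U) and (M) hold for

$$\xi_j(v)=\operatorname{Re}\zeta(\sigma_j+\mathrm iv)+\operatorname{Im}\zeta(\sigma_j+\mathrm iv).$$

They also hold almost surely for $\boldsymbol\xi(v)=\sum_{k\in\mathbb Z}\mathbf n_ke^{-(v-k)^2}$, where the $\mathbf n_k$ are independent standard Gaussian vectors.

**Proof.** We use Voronin's theorem in the following form (Laurinčikas, 1996). Let $K$ be a compact subset of $1/2<\operatorname{Re}z<1$ with connected complement. Let $Z$ be continuous and zero-free on $K$ and analytic in its interior. Then the $\tau$ with $\max_K|\zeta(z+\mathrm i\tau)-Z(z)|<\eta$ have positive lower density.

Take for $K$ the two segments $\sigma_j+\mathrm i[-R,R]$. A continuous function on a segment is a uniform limit of zero-free ones: approximate it by a polynomial and add a small generic constant. Since $\xi_j(\pm v)=\operatorname{Re}\zeta(\sigma_j+\mathrm iv)\pm\operatorname{Im}\zeta(\sigma_j+\mathrm iv)$, (U) follows. Property (M) follows from $L^{-1}\int_0^L|\zeta(\sigma+\mathrm iv)|^2dv\to\zeta(2\sigma)$ for $1/2<\sigma<1$ (Titchmarsh, 1986).

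For the random series, (M) follows from the ergodic theorem. For (U), first let $\tau$ be an integer. Up to an error that tends to zero almost surely, the two functions $\boldsymbol\xi(\pm(\tau+\cdot))$ are then shifts of two independent copies of the series. By the ergodic theorem, they approximate $\mathbf z_\pm$ with a frequency equal to the probability of this event.

This probability is positive. Indeed, the functions $e^{-(v-k)^2}$ span a dense subspace of $C[-R,R]$, by Weierstrass' theorem in the variable $e^{2v}$, and the distant terms of the series are small with positive probability. Applying this on a slightly longer interval, and using uniform continuity of the targets, covers a fixed neighbourhood of each good integer. Countably many targets suffice. ∎

Fix such a $\boldsymbol\xi$ and define

$$\boxed{\ \Phi(y)=\int_0^y(1+\operatorname{sech}^2t)\,\cos\big(\varepsilon\,\xi_1(\operatorname{arsinh}t)\big)\,dt.\ } \tag{3.1}$$

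Define $\Psi$ in the same way from $\xi_2$. The small constant $\varepsilon>0$ is fixed in Lemma 4. It depends only on $\boldsymbol\xi$, and we take it small enough that $\Phi'(0)>0$. Both functions are real analytic, with slopes bounded by 2. As $\varepsilon\to0$ they tend, on bounded sets, to the familiar function $y+\tanh y$.

**Lemma 2.** Let $h,\tilde h$ be continuous with $\sup|h|<1$ and $\sup|\tilde h|<1$, and put $g(t)=\int_0^th$. Let $T_n$ be the set of $\tau\ge n$ such that

$$|\Phi'(e^\tau t)-h(t)|<1/n,\qquad |\Psi'(e^\tau t)-\tilde h(t)|<1/n\qquad(1/n\le|t|\le n).$$

Let $s$ have mean zero and variance one.

(a) Each $T_n$ has positive lower density.

(b) If $\tau_n\in T_n$ and $c_ne^{-\tau_n}\to1$, then $\Phi(c_ns)/c_n\to g(s)$ in mean square, and
$$E[s^2\Phi'(c_ns)]\to E[s^2h(s)],\qquad E[\Phi'(c_ns)]\to k(h):=E[h(s);s\ne0]+\Phi'(0)\Pr(s=0).$$

(c) Suppose that $E[sg(s)]=0$ and $E[s^2h(s)]>0$. For any $\tau_n\in T_n$ and large $n$, the equation $E[cs\,\Phi(cs)]=1$ has roots $c_n$ with $c_ne^{-\tau_n}\to1$.

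Statements (b) and (c) also hold for $\Psi$ and $\tilde h$.

**Proof.** Uniformly for $1/n\le|t|\le n$, as $\tau\to\infty$,
$$\operatorname{sech}^2(e^\tau t)\to0,\qquad \operatorname{arsinh}(e^\tau t)=\operatorname{sgn}(t)\,(\tau+\log 2|t|)+o(1).$$
Apply (U) with the targets $\varepsilon^{-1}\arccos h(\pm e^v/2)$ and $\varepsilon^{-1}\arccos\tilde h(\pm e^v/2)$. This proves (a).

In (b), $\Phi'(c_nt)\to h(t)$ for every $t\neq0$. Since $|\Phi'|\le2$ and $\Phi(0)=0$, the assertions follow by dominated convergence.

For (c), put $\lambda_n=e^{\tau_n}$. For each $r>0$, the continuous functions $b_n(r)=\lambda_n^{-2}E[\lambda_nrs\,\Phi(\lambda_nrs)]$ converge to $b(r)=E[rs\,g(rs)]$. We have $b(1)=0$ and $b'(1)=E[s^2h]>0$. By the intermediate value theorem, $b_n(r)=\lambda_n^{-2}$ has roots $r_n\to1$. Take $c_n=\lambda_nr_n$. ∎

# 4 Stability of the learning algorithm

**Theorem 1.** Let the sources be independent, with zero means and finite nonzero variances. The natural gradient equation (2.2) with $\varphi=\Phi$ has a stable separating equilibrium if and only if at most one source is Gaussian.

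Neither a density nor symmetry is assumed, and $\Phi$ does not depend on $m$.

Let $P$ be the law of a source $s$, and let $Q(ds)=s^2P(ds)$. Let $P^*$ be the law of the product of a variable with law $Q$ and an independent uniform variable on $[0,1]$. This is the zero-bias law of Goldstein and Reinert (1997), and its density is $p^*(t)=E[s;\,s>t]$. For bounded continuous $h$ and $g=\int_0h$,

$$E[sg(s)]=\int h\,dP^*,\qquad E[s^2h(s)]=\int h\,dQ. \tag{4.1}$$

Multiplication by the uniform variable strictly reduces absolute values. Hence $h_0(t)=t^2/(1+t^2)-\text{const}$, with a suitable constant, satisfies

$$\sup|h_0|<1,\qquad \int h_0\,dP^*=0,\qquad\int h_0\,dQ>0. \tag{4.2}$$

We call a source *exceptional* if it is Gaussian or has a Student $t$ distribution with $\nu>2$ degrees of freedom.

**Lemma 3.** For a non-exceptional source there is a continuous $h$ with $\sup|h|<1$ and

$$\int h\,dP^*=0,\qquad \int h\,dQ>0,\qquad k(h)>0. \tag{4.3}$$

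For an exceptional source,

$$P^*=\alpha P+(1-\alpha)Q, \tag{4.4}$$

where $\alpha=(\nu-2)/(\nu-1)$ in the Student case and $\alpha=1$ in the Gaussian case.

**Proof.** If $\Pr(s=0)>0$, a small positive multiple of $h_0$ satisfies (4.3), because $\Phi'(0)>0$.

Otherwise $k(h)=\int h\,dP$. As $h$ ranges over the bounded continuous functions, the pairs
$$\Big(\int h\,d(P-P^*),\ \int h\,d(Q-P^*)\Big)$$
form a subspace of $\mathbb R^2$. If it meets the open positive quadrant, we obtain (4.3) by subtracting a constant from $h$ and rescaling. If it does not, it is orthogonal to some $(\alpha,1-\alpha)$ with $0\le\alpha\le1$, and (4.4) holds.

By (4.2), $\alpha\ne0$. Thus (4.4) says that $P$ has a density $p$ with $p^*(t)=\{\alpha+(1-\alpha)t^2\}p(t)$. Since $(p^*)'=-tp$, we obtain the linear equation

$$(p^*)'=-\frac{t\,p^*}{\alpha+(1-\alpha)t^2}.$$

For $\alpha=1$ it gives $p=\gamma$. For $\alpha<1$ it gives $p\propto(\nu-2+t^2)^{-(\nu+1)/2}$ with $\nu=1+1/(1-\alpha)$. Conversely, these densities satisfy (4.4). ∎

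Identity (4.4) makes (4.3) impossible. The exceptional sources must therefore be served by the central part of $\Phi$.

**Lemma 4.** If $\varepsilon$ is small enough, every exceptional source has a gain $c\in[1/2,2]$ with $E[cs\,\Phi(cs)]=1$ and $\mu>0$. At this gain $\kappa=1$ for the Gaussian, and $\kappa>1$ for every Student source.

**Proof.** Let $\nu=\infty$ denote the Gaussian. We first show that

$$e:=\sup_{2<\nu\le\infty,\ 1/2\le c\le2}E\big[(1+s^2)\,|\Phi'(cs)-1-\operatorname{sech}^2(cs)|\big]\le C\varepsilon^2. \tag{4.5}$$

The absolute value is at most $\varepsilon^2\xi_1(\operatorname{arsinh}cs)^2$, so the region $s^2\le3$ contributes $O(\varepsilon^2)$.

In the region $s^2>3$ use $1+s^2\le2s^2$. Under $Q$, the variable $v=\log|s|$ has density $2e^{3v}p(e^v)$. Differentiation shows that, for every $\nu$, this density decreases for $v\ge v_0=\log\sqrt3$. On that half-line it is therefore a mixture, of total mass at most one, of uniform densities on intervals $[v_0,v_0+L]$.

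The derivative of $v\mapsto\operatorname{arsinh}(ce^v)$ lies in $[1/2,1]$ there. By (M) and continuity, the averages of $\xi_1(\pm\operatorname{arsinh}ce^v)^2$ over these intervals are bounded uniformly in $c$ and $L$. This proves (4.5).

Next put $d(\nu,c)=E[(1-s^2)\operatorname{sech}^2(cs)]$. This is the covariance of two strictly decreasing functions of $s^2$, so it is positive. The integrand is bounded and continuous. The unit-variance laws depend weakly continuously on $\nu\in(2,\infty]$, and they tend to the point mass at zero as $\nu\to2$. Hence $d$ extends continuously to $[2,\infty]\times[1/2,2]$, with $d(2,c)=1$, and has a positive minimum $d_0$.

Choose $\varepsilon$ so that $e<\min(d_0,1/2)$. By (4.1) and (4.4),

$$E[cs\,\Phi(cs)]=c^2E[\{\alpha+(1-\alpha)s^2\}\Phi'(cs)].$$

This is at most $1/2$ at $c=1/2$, and at least $4(1-e)>1$ at $c=2$. It therefore equals 1 at some intermediate $c$. There $\mu\ge c^2(1-e)>0$ and

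$$\kappa-1=(1-\alpha)\,c^2E[(1-s^2)\Phi'(cs)].$$

The last expectation is at least $d_0-e>0$. ∎

**Proof of Theorem 1.** For a non-exceptional source, apply Lemma 2 to the function $h$ of Lemma 3. We obtain roots $c_n\to\infty$ of (2.3) at which
$$\kappa/c_n^2\to k(h)>0,\qquad \mu/c_n^2\to\int h\,dQ>0.$$
Together with Lemma 4, this gives every non-Gaussian source a gain with $\mu>0$ and $\kappa>1$. A Gaussian source has a gain with $\mu>0$ and $\kappa=1$. The gains can be chosen separately, so (2.5) holds when at most one source is Gaussian.

Conversely, a Gaussian source has $\kappa=E[sf(s)]=1$ at every equilibrium. Two of them violate (2.5). ∎

The same proof applies after any sufficiently small perturbation of $\Phi'$ that vanishes at infinity. By Carleman's theorem (1927), a continuous function on $\mathbb R$ can be approximated by an entire function within any positive continuous error. Theorem 1 thus also holds for a function with an everywhere convergent power series. For symmetric sources its odd part suffices. Analyticity is therefore no obstacle to universality once all roots of (2.3) are admitted.

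The next result shows that the gains need not be set with ever greater precision as they grow.

**Proposition 1.** Suppose that no source is exceptional or has an atom at zero. There are $\delta_0>0$ and sets $T^{(1)},\dots,T^{(m)}$ of positive lower density with the following property. If the rows of $\mathbf W(0)\mathbf A$ are $\lambda_i\mathbf w_i^T$, with $\log\lambda_i\in T^{(i)}$ and $|\mathbf w_i-\mathbf e_i|<\delta_0$, then the solution of (2.2) with $\varphi=\Phi$ converges to a stable separating equilibrium.

In particular, take a standard Gaussian random matrix and multiply its rows by independent gains whose logarithms are uniform on $[0,L]$. The probability of separation from this initial value stays bounded away from zero as $L\to\infty$. The bound depends on the sources and on $\mathbf A$.

**Proof.** Take $h_i$ from Lemma 3, and let $T^{(i)}$ be the corresponding set $T_n$, with $n$ large. Put
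$$U_i(\mathbf w)=\lambda_i^{-2}E[G(\lambda_i\mathbf w^T\mathbf s)],\qquad G'=\Phi.$$
As $n\to\infty$ and $\mathbf w\to\mathbf e_i$, dominated convergence gives $\nabla U_i(\mathbf e_i)\to\mathbf 0$ and $\nabla^2U_i(\mathbf w)\to E[h_i(s_i)\mathbf s\mathbf s^T]$. The last matrix is diagonal and positive definite by (4.3).

Hence there are $\theta>0$ and $0<\delta<1/(2\sqrt m)$ such that, for all large $n$,
$$\theta\mathbf I\le\nabla^2U_i\le2\mathbf I\qquad\text{on }B_i=\{|\mathbf w-\mathbf e_i|\le\delta\}.$$
The minimizer of $U_i$ on $B_i$ tends to $\mathbf e_i$. For large $n$, the convex set
$$S_i=\{\mathbf w\in B_i:\ U_i(\mathbf w)\le\min_{B_i}U_i+\theta\delta^2/16\}$$
therefore lies in the interior of $B_i$ and contains the ball of radius $\delta_0=\delta\sqrt\theta/8$ about $\mathbf e_i$. On its boundary, $|\nabla U_i|\ge\theta\delta/\sqrt8$.

Let $\mathbf C=\mathbf W\mathbf A$ have rows $\lambda_i\mathbf w_i(t)^T$, and put $\mathbf v_i=\lambda_i\mathbf C\nabla U_i(\mathbf w_i)$. Equation (2.2) gives

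$$\lambda_i^2\,\frac{d}{dt}U_i(\mathbf w_i)=\mathbf e_i^T\mathbf v_i-|\mathbf v_i|^2 .$$

On $S=\prod S_i$ the least singular value of $\mathbf C$ is at least $e^n/2$. For large $n$ we thus have $|\mathbf v_i|>1$ whenever $\mathbf w_i\in\partial S_i$, so $S$ is forward invariant.

The loss $\sum_i\lambda_i^2U_i(\mathbf w_i)-\log|\det\mathbf C|$ has time derivative $-\|E[\mathbf F]\|^2$. It is strictly convex on $S$ for large $n$, because the Hessian of the logarithmic term in the variables $\mathbf w_i$ is bounded there. Every solution in $S$ therefore converges to the unique critical point in $S$. By Lemma 2, this point is a stable separating equilibrium. ∎

Large gains cannot be avoided. The following is a non-existence statement in the spirit of Mathis and Douglas (2002).

**Proposition 2.** For every activation function $\varphi$ and every $\Lambda$, there is a smooth non-Gaussian density such that, for sources with this density, (2.2) has no stable separating equilibrium with all $|c_i|\le\Lambda$. If $\varphi$ is monotone, the restriction on the gains can be dropped.

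**Proof.** Put $A_p(c)=\int cs\,\varphi(cs)p(s)\,ds$. The function $A_\gamma-1$ is real analytic for $c\ne0$ and tends to $-1$ at $c=0$. It has finitely many zeros in $[-\Lambda,\Lambda]$, of orders at most some $N$.

For $q\in C_c^\infty$, the function $A_q$ is smooth for $c\neq0$. Choose $q\ne0$ subject to the following finitely many linear conditions:

- $\int s^kq\,ds=0$ for $k=0,1,2$;
- at each of the above zeros $c$, the function $A_q$ vanishes to order $N$ and $\int\varphi'(cs)q\,ds=0$.

Then $|A_q|\le C|A_\gamma-1|$ on $[-\Lambda,\Lambda]$. For small $t\neq0$, the function $p=\gamma+tq\ge\gamma/2$ is a standardized non-Gaussian density. It has the same roots of (2.3) in $[-\Lambda,\Lambda]$ as $\gamma$, and $\kappa=1$ at each of them. So (2.5) fails.

If $\varphi$ is nondecreasing and nonconstant, subtracting $\varphi(0)$ makes the integrand of $A_p$ nonnegative. Thus $A_p\ge A_\gamma/2\to\infty$ as $|c|\to\infty$, and a large $\Lambda$ covers all roots. If $\varphi$ is nonincreasing, there are no roots. ∎

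# 5 Efficiency of the learning algorithm

Let a source have $J<\infty$, and write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(P)$. Put $J^{(r)}=E[s^ru^2]$ and

$$J^*=J-1-\frac{(3-J^{(2)})_+^2}{J^{(4)}-9}, \tag{5.1}$$

where the fraction is read as zero if $J^{(4)}=\infty$. The quantity $1/(J-1)$ is the known optimal variance for extracting a single component (Hyvärinen, 1997). The last term of (5.1) is the cost of keeping the gain stable.

Put $\chi=s^2u-3s$. For $f\in C^1\cap L^2(P)$ with $(1+s^2)f'$ integrable, integration by parts gives

$$E[f']=\langle f,u\rangle,\qquad E[s^2f']=\langle f,\chi\rangle+\langle f,s\rangle. \tag{5.2}$$

The second identity is asserted when $J^{(4)}<\infty$ or $f$ has compact support. A smooth cutoff at $|s|\approx R$ justifies both, since it leaves an error of at most $CE[(1+|s|)|f|;\,|s|>R]$.

Suppose that $J^{(4)}<\infty$. Taking $f=s$ shows that $u-s$ and $\chi$ are orthogonal to $s$. Consequently
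$$\|u-s\|^2=J-1,\qquad \|\chi\|^2=J^{(4)}-9,\qquad \langle u-s,\chi\rangle=J^{(2)}-3.$$
Also $\chi\ne0$, by (4.2) and (5.2). Define
$$\beta=\frac{(3-J^{(2)})_+}{J^{(4)}-9},\qquad u^*=u-s+\beta\chi.$$
Then

$$\langle u^*,s\rangle=0,\qquad\|u^*\|^2=\langle u^*,u\rangle=J^*,\qquad \langle u^*,\chi\rangle\ge0. \tag{5.3}$$

If $J^{(4)}=\infty$, put $\beta=0$ and $u^*=u-s$. The equalities in (5.3) still hold.

Thus $J^*=0$ exactly when $u=(1+3\beta)s/(1+\beta s^2)$, that is, exactly for the exceptional sources.

**Theorem 2.** Consider (2.2), with at most one Gaussian source.

(a) For $\varphi=\Phi$ there is a sequence of stable separating equilibria such that, for every non-exceptional source $i$ with $J_i<\infty$ and every $j\ne i$,
$$c_i\to\infty,\qquad V_{ij}\to1/J_i^*.$$

(b) Let $\varphi$ be any activation function, and suppose that $J_i<\infty$ and $p_i(0)>0$. Along every sequence of stable separating equilibria with $|c_i|\to\infty$,
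$$\liminf V_{ij}\ge1/J_i^*.$$

**Proof.** (a) Fix a non-exceptional source with $J<\infty$. The space $\mathcal D=C_c^\infty(\mathbb R\setminus\{0\})$ is dense in $L^2(P)$, so $\mathcal D_0=\mathcal D\cap s^\perp$ is dense in $s^\perp$. We claim that $u^*$ is a limit of functions $g\in\mathcal D_0$ with $E[s^2g']>0$.

If $J^{(4)}<\infty$, approximate $u^*+\eta\chi$ for small $\eta>0$, and use (5.2) and (5.3). If $J^{(4)}=\infty$, then $\chi\notin L^2(P)$, and the functional $g\mapsto E[s^2g']$ is unbounded on $\mathcal D_0$. An arbitrarily small change of $g$ then makes it positive. This proves the claim.

Apply Lemma 2 to a small positive multiple of $g'$. It gives gains tending to infinity at which
$$\kappa\to\infty,\qquad \mu\to\infty,\qquad \rho/\kappa^2\to\|g\|^2/\langle g,u\rangle^2.$$
Letting $g\to u^*$ and taking a diagonal sequence, we obtain $\rho/\kappa^2\to1/J^*$.

Do this for each such source, and give the remaining sources fixed gains as in the proof of Theorem 1. Eventually (2.5) holds, all $\kappa_j\ge1$, and all $\rho_j/\kappa_j^2$ are bounded. Hence

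$$V_{ij}=\frac{\rho_i/\kappa_i^2+\kappa_i^{-2}(\rho_j/\kappa_j^2-2/\kappa_j)}{\{1-1/(\kappa_i\kappa_j)\}^2}\longrightarrow\frac1{J_i^*}.$$

(b) We have $\rho_j\ge1$ by the Cauchy–Schwarz inequality, and $\kappa_i\kappa_j>1$. So (2.6) gives

$$V_{ij}\ge(\rho_i-1)/\kappa_i^2. \tag{5.4}$$

Since $\varphi\not\equiv0$ and $p_i$ is continuous and positive at zero,

$$\rho_i=|c_i|\int\varphi(y)^2p_i(y/c_i)\,dy\longrightarrow\infty. \tag{5.5}$$

When $\beta>0$, stability and (5.2) give $\langle f_i,\chi\rangle=\mu_i-1>-2$. In all cases, therefore,

$$0<\kappa_i=\langle f_i,\,s+u^*-\beta\chi\rangle\le1+2\beta+\sqrt{J_i^*\rho_i}.$$

Combining this with (5.4) and (5.5) proves (b). ∎

A function matched to one density can do better than $1/J^*$ at a moderate gain. The next theorem shows that this does not improve the worst case.

For $1<J<\infty$, let $\mathcal P_J$ be the class of standardized densities with Fisher information $J$ and $E[s^4]\le3$. When all sources have density $p$, define

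$$\operatorname{eff}(\varphi,p)=\sup\ \min_{i\ne j}\ V_{ij}^{\rm CR}/V_{ij}.$$

The supremum runs over the stable separating equilibria of (2.2), and is zero if there are none.

**Theorem 3.** For every $m\ge2$ and $1<J<\infty$,

$$\max_\varphi\ \inf_{p\in\mathcal P_J}\operatorname{eff}(\varphi,p)=\frac{J}{J+1}. \tag{5.6}$$

The function $\Phi$ attains the maximum for all $m$ and $J$ simultaneously.

**Proof.** Let $p\in\mathcal P_J$. If $J^{(4)}<\infty$, then $E[(su-1)(s^2-1)]=2$, and the Cauchy–Schwarz inequality gives
$$4\le(J^{(2)}-1)(E[s^4]-1)\le2(J^{(2)}-1).$$
So $J^{(2)}\ge3$. Thus $J^*=J-1$, whether or not $J^{(4)}$ is finite. Theorem 2(a) and (2.7) give $\operatorname{eff}(\Phi,p)\ge J/(J+1)$.

For the converse, fix $\varphi$. We may assume that it is not linear, since otherwise all $\kappa_i=1$. Choose $b\in C_c^\infty$ with $\int b^2/\gamma=2(J-1)$, and for $0\le t\le2$ put

$$p_\omega(s)=\gamma(s)+t\,\omega^{-6}\frac{d^5}{ds^5}\{b(s)\sin\omega s\}.$$

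The perturbation has fixed compact support and is uniformly $O(1/\omega)$. It does not change the moments of order at most four. Its derivative is $-tb\sin\omega s+O(1/\omega)$, so the Fisher information tends to $1+t^2(J-1)$. For each large $\omega$ we can therefore choose $t$ so that $p_\omega\in\mathcal P_J$.

Take any stable separating equilibria for $p_\omega$, with $\omega\to\infty$. It suffices to prove $\liminf V_{12}\ge1/(J-1)$. Since $\kappa_i-1=\langle f_i-s,u-s\rangle$,

$$(\kappa_i-1)^2\le(J-1)(\rho_i-1). \tag{5.7}$$

After passing to a subsequence, there are two cases.

If $|c_1|\to\infty$, then $\rho_1\to\infty$ as in (5.5), because $p_\omega\ge\gamma/2$. The assertion follows from (5.4) and (5.7).

If $c_1$ has a finite limit $c$, put $f(s)=c\varphi(cs)$. Passing to the limit in (2.3) gives $\int sf\gamma=1$, so $c\neq0$. Hence $\kappa_1\to\int f'\gamma=1$. Also $\rho_1\to\int f^2\gamma>1$, because $f$ is not linear. By (5.7), the numerator of $V_{12}$ is at least
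$$\kappa_2^2(\rho_1-1)+\frac{J}{J-1}(\kappa_2-1)^2.$$
Its denominator is $\{\kappa_2(\kappa_1-1)+(\kappa_2-1)\}^2$. The Cauchy–Schwarz inequality now gives

$$\frac1{V_{12}}\le\frac{(\kappa_1-1)^2}{\rho_1-1}+\frac{J-1}{J}\longrightarrow\frac{J-1}{J}<J-1.\qquad∎$$

# 6 Illustrative examples

**Example 1.** Let $s=\pm1$ with equal probabilities, and let $\varphi_o$ be the odd part of $\varphi$. The gains are the points where the graph of $\varphi_o$ meets the hyperbola $1/y$, and $\kappa=\mu=c^2\varphi_o'(c)$.

For $y+\tanh y$, concavity on $y>0$ gives $\kappa<1$, so two binary sources have no stable separating equilibrium. The odd part of $\Phi$ follows this function at first, but later falls below the hyperbola and crosses it again. Every upward crossing with slope greater than $1/c^2$ has $\kappa>1$.

**Example 2.** For $p\propto\exp(-|s/a|^r)$ with $r\ge1$, we have $J^{(2)}=r+1$. When $r>2$ the stability of the gain costs nothing, and $J^*=J-1$.

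For the Laplace density, $J=2$, $J^{(2)}=2$ and $J^{(4)}=12$, so $J^*=2/3$. The best stable high-gain variance for two Laplace sources is $3/2$, whereas the Cramér–Rao bound is $2/3$.

**Example 3.** For a Student source and any $\varphi$ with bounded slope, (4.4) gives $\alpha\kappa+(1-\alpha)\mu=1$. The condition $\mu>-1$ then forces $\kappa<\nu/(\nu-2)$. The separate treatment in Lemma 4 thus reflects a property of the natural gradient equation itself.

# 7 Universally stable and efficient learning algorithm

The loss in (5.6) arises because one function must both fix the gain and estimate the crosstalk. The general equation (2.1) separates these tasks. We now take $\varphi=\Phi$ and $\psi=\Psi$. The rule is still fixed and equivariant, and it stores nothing but $\mathbf W$.

To compare equilibria without knowing the sources, define

$$R(\mathbf W)=-\log|\det\mathbf W|+\frac12\sum_i\log\frac{E[\Phi(y_i)^2]}{(E[\Phi'(y_i)])^2}, \tag{7.1}$$

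with $R=\infty$ if a denominator vanishes. This is a variational form of the Fisher information contrast, which goes back to Stam (1959) and Donoho (1981).

**Theorem 4.** Let the sources be as in Theorem 1, with at most one Gaussian. Consider (2.1) with $(\varphi,\psi)=(\Phi,\Psi)$.

(a) There is a stable separating equilibrium.

(b) If all $J_i<\infty$, there is a sequence of stable separating equilibria along which $V_{ij}\to V_{ij}^{\rm CR}$ for all $i\ne j$, and $R$ tends to its infimum over all nonsingular matrices.

(c) If all $J_i<\infty$ and $R(\mathbf W_n)\to\inf R$, then $\mathbf W_n\mathbf A$, with its rows normalized to unit length, tends to the set of signed permutation matrices.

**Proof.** For each source, apply Lemma 2 with $\tilde h=h_0$ from (4.2), and with any $h$ such that $E[sg]>0$. It gives roots $c_n$ of (2.3) at which $\mu\to\infty$, eventually $a>0$, and

$$f\to g/E[sg]\quad\text{in }L^2(P),\qquad \kappa\to k(h)/E[sg]. \tag{7.2}$$

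(a) For a Gaussian source take a positive constant $h$. Then $\kappa=1$. For a source with an atom at zero, a small positive constant $h$ makes the limit of $\kappa$ exceed 1.

In the remaining case $P\ne P^*$, by the proof of Lemma 3. Adding a constant and rescaling, we can choose $h$ with $\int h\,dP>\int h\,dP^*>0$. Again the limit of $\kappa$ exceeds 1. Hence (2.5) holds for large $n$.

(b) Let $g$ run through small positive multiples of elements of $\mathcal D$ that tend to $u$. By (7.2), a diagonal sequence has $f_i\to u_i$ in $L^2$. Then $\rho_i\to J_i$, and $\kappa_i\to J_i$ by (5.2). Since $J_iJ_j>1$, the equilibria are eventually stable, and (2.6) tends to (2.7). Along this sequence

$$R=\log|\det\mathbf A|+\tfrac12\sum_i\log(\rho_i/\kappa_i^2)\longrightarrow R^*:=\log|\det\mathbf A|-\tfrac12\sum_i\log J_i.$$

For an arbitrary $\mathbf C=\mathbf W\mathbf A$, integration by parts gives $E[\Phi(y_i)u_k(s_k)]=C_{ik}E[\Phi'(y_i)]$. The variables $u_k(s_k)/\sqrt{J_k}$ are orthonormal. The inequalities of Bessel and Hadamard give

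$$\frac{E[\Phi(y_i)^2]}{(E[\Phi'(y_i)])^2}\ge\sum_k\frac{C_{ik}^2}{J_k},\qquad \prod_i\sum_k\frac{C_{ik}^2}{J_k}\ge\frac{(\det\mathbf C)^2}{\prod_kJ_k}. \tag{7.3}$$

Therefore $R\ge R^*$ everywhere.

(c) Along a minimizing sequence, the ratio of the two sides of each inequality in (7.3) tends to 1. Pass to a subsequence on which the normalized rows converge. By the second inequality, the limiting matrix is nonsingular. It remains to show that each limiting row has only one nonzero entry.

Write the $i$th row of $\mathbf W_n\mathbf A$ as $\lambda_n\mathbf w_n^T$, with $|\mathbf w_n|=1$ and $\mathbf w_n\to\mathbf w$. Near equality in Bessel's inequality means that

$$Z_n:=\frac{\Phi(y_i)}{\lambda_nE[\Phi'(y_i)]}\longrightarrow\sum_k\frac{w_k\,u_k(s_k)}{J_k}\qquad\text{in mean square}.$$

Let $k\ne l$, and let $\eta$ be smooth with compact support in the open set $\{p_k>0\}$. Integrating by parts in $s_k$ and in $s_l$, we find

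$$E\Big[Z_n\,\frac{w_{n,l}\,\eta'(s_k)+w_{n,k}\,\eta(s_k)\,u_l(s_l)}{p_k(s_k)}\Big]=0.$$

In the limit this becomes

$$w_kw_l\Big\{\frac1{J_k}\int u_k\eta'\,ds+\int\eta\,ds\Big\}=0.$$

If $w_kw_l\ne0$, then $u_k'=J_k$ in the sense of distributions on $\{p_k>0\}$. On each component of this set, $p_k$ is then the exponential of a quadratic. Since $p_k$ is continuous, the component has no finite endpoint, so $s_k$ is Gaussian. By symmetry $s_l$ is Gaussian too, which is excluded. ∎

# 8 Conclusions

One fixed activation function gives the natural gradient equation a locally stable separating solution for every identifiable family of independent zero-mean sources of finite variance. On the classes $\mathcal P_J$, the unavoidable loss of efficiency is the factor $J/(J+1)$, which always exceeds one half. A second fixed function on the diagonal makes the loss arbitrarily small whenever the Fisher informations are finite.

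These results describe what fixed learning rules can do in principle. The required gains may be extremely large, and the success probability in Proposition 1 may be extremely small. We have not bounded either quantity, and we have not proved convergence from arbitrary initial values.

# References

[1] S. Amari and J.-F. Cardoso (1997), Blind source separation: semiparametric statistical approach, *IEEE Trans. Signal Processing*, **45**, 2692–2700.

[2] S. Amari, T.-P. Chen and A. Cichocki (1997), Stability analysis of learning algorithms for blind source separation, *Neural Networks*, **10**, 1345–1351. Preprint title: Stability analysis of adaptive blind source separation.

[3] S. Amari, A. Cichocki and H. H. Yang (1996), A new learning algorithm for blind signal separation, *Advances in Neural Information Processing Systems*, **8**, 757–763.

[4] G. D. Birkhoff (1929), Démonstration d'un théorème élémentaire sur les fonctions entières, *C. R. Acad. Sci. Paris*, **189**, 473–475.

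[5] J.-F. Cardoso and B. Laheld (1996), Equivariant adaptive source separation, *IEEE Trans. Signal Processing*, **44**, 3017–3030.

[6] T. Carleman (1927), Sur un théorème de Weierstrass, *Ark. Mat. Astr. Fys.*, **20B**, 1–5.

[7] A. Chen and P. J. Bickel (2006), Efficient independent component analysis, *Annals of Statistics*, **34**, 2825–2855.

[8] D. Donoho (1981), On minimum entropy deconvolution, in *Applied Time Series Analysis II*, Academic Press, 565–608.

[9] P. Forré (2026), Foundations of independent component analysis, arXiv:2608.13229.

[10] L. Goldstein and G. Reinert (1997), Stein's method and the zero bias transformation with application to simple random sampling, *Annals of Applied Probability*, **7**, 935–952.

[11] A. Hyvärinen (1997), One-unit contrast functions for independent component analysis: a statistical analysis, *Neural Networks for Signal Processing VII*, 388–397.

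[12] A. Laurinčikas (1996), *Limit Theorems for the Riemann Zeta-Function*, Kluwer.

[13] T.-W. Lee, M. Girolami and T. J. Sejnowski (1999), Independent component analysis using an extended infomax algorithm for mixed subgaussian and supergaussian sources, *Neural Computation*, **11**, 417–441.

[14] V. Maiorov and A. Pinkus (1999), Lower bounds for approximation by MLP neural networks, *Neurocomputing*, **25**, 81–91.

[15] H. Mathis and S. C. Douglas (2002), On the existence of universal nonlinearities for blind source separation, *IEEE Trans. Signal Processing*, **50**, 1007–1016.

[16] D.-T. Pham and P. Garat (1997), Blind separation of mixture of independent sources through a quasi-maximum likelihood approach, *IEEE Trans. Signal Processing*, **45**, 1712–1725.

[17] A. J. Stam (1959), Some inequalities satisfied by the quantities of information of Fisher and Shannon, *Information and Control*, **2**, 101–112.

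[18] P. Tichavský, Z. Koldovský and E. Oja (2006), Performance analysis of the FastICA algorithm and Cramér–Rao bounds for linear independent component analysis, *IEEE Trans. Signal Processing*, **54**, 1189–1203.

[19] E. C. Titchmarsh (1986), *The Theory of the Riemann Zeta-Function*, 2nd ed., Oxford University Press.

[20] D. Watts and J. H. Manton (2026), FastICA with learned scores from the empirical characteristic function, arXiv:2604.22125.
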